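\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\X}{\mathbb{X}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mean}{\mathbf{E}\,}
\DeclareMathOperator*{\hilberg}{hilb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adim}{adim}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\begin{trivlist}\item[]
\textbf{Proof:}}{\hfill$\Box$\end{trivlist}}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]
\textbf{Proof of #1:}}{\hfill$\Box$\end{trivlist}}

\begin{document}

\title{Scaling Laws for Vocabulary Entropies:\\
Hilberg Exponents and Fractal Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
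\maketitle

\begin{abstract}
  Suppose that a text is cut into words from a fixed vocabulary of $V$
  strings and each word is encoded without context. Let $R(V)$ be the
  least redundancy per letter over all vocabularies, parsings, and code
  lengths. This paper proves four results on the decay of $R(V)$.
  First, for stationary sources whose string probabilities decay
  exponentially, Hilberg's law holds with exponent $\beta\in(0,1)$ if
  and only if $R(V)\asymp(\log V)^{\beta-1}$. Second, for Gibbs sources,
  which have full support and exponentially fading memory, $R(V)$ equals
  $D(1/\log V)/\log V$, up to powers of $\log\log V$ in the value and in
  the argument, and up to an additive error below any prescribed power
  of $1/\log V$. Here $D(\eta)$ is the least mutual information between
  the past and the future given a product event of probability at least
  $\eta$. Third, for two-state hidden Markov sources that have positive
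  invertible matrices and are not IID, we obtain
  $R(V)=(\log V)^{-1-2/d+o(1)}$, where $d$ is the smaller
  $L^\infty$-dimension of the two Blackwell measures. Finally, if a
  Gibbs source has $R(V)=(\log V)^{-\gamma+o(1)}$, then a minimal flat
  grammar-based code with adaptive code lengths has expected redundancy
  $n(\log n)^{-\gamma+o(1)}$ on texts of length $n$.
\end{abstract}

\section{Introduction}
\label{secIntroduction}

A grammar-based code describes a text by a list of strings, called the
vocabulary, and by a sequence of pointers to this list
\cite{KiefferYang00}. The same kind of description is used to search for
words in unsegmented texts \cite{DeMarcken96,Brent99} and to tokenize the
input of language models \cite{Sennrich16,Kudo18}. In the simplest
variant, called local in \cite{Debowski11,Debowski22} and unigram in
machine learning, each pointer is encoded without regard to its
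neighbors. All memory of the source must then be absorbed by the
vocabulary. One expects that the size of a good vocabulary measures this
memory.

D\k{e}bowski \cite{Debowski11,Debowski22} turned this expectation into a
research program. Its aim is to connect the growth of vocabularies with
Hilberg's law, the power-law growth of the sublinear part of block
entropy \cite{Hilberg90,CrutchfieldFeldman03}. In \cite{Debowski22}, he
attached to each fixed vocabulary $S$ an entropy $h(S)$, the cost per
letter of the best parsing, and he showed that the infimum of $h(S)$ is
the entropy rate $h$. He also bounded mutual information by the length of
the minimal vocabulary, asked whether such bounds are tight, and warned
that vocabularies may fail to separate finite-state sources from sources
obeying Hilberg's law. A more basic question lies behind these problems.
How fast can the entropy of a vocabulary approach $h$ as the vocabulary
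grows, and which property of the source sets the speed?

We study this question in a form that does not depend on the design of a
particular code. Let $R(V)$ be the least redundancy per letter over all
vocabularies of $V$ words, all parsing procedures, and all assignments of
code lengths to words. Blocks of equal length give $R(V)=O(1/\log V)$
whenever the excess entropy is finite. Rajaraman, Jiao, and Ramchandran
\cite{Rajaraman24} studied the same loss for Markov chains with positive
transitions and obtained a bound of this order for a tokenizer learned
from data. The classical theory of variable-length parsing, as in
\cite{SavariGallager97,Bugeaud08}, treats memoryless sources or lets the
dictionary change with the state of the source. Its redundancy comes from
constraints on code word lengths, which are absent here. We are not aware
of an earlier determination of the exponent of $R(V)$ for the sources
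considered below.

Our results fall into four groups.
\begin{itemize}
\item In Section \ref{secEntropies}, we consider stationary sources whose
  string probabilities decay exponentially. We show that Hilberg's law
  is equivalent to a power law for $R(V)$ in the variable $\log V$. In
  particular, the Hilberg exponent of the source can be read off exactly
  from its vocabulary entropies.

\item Section \ref{secGibbs} contains the main theorem. It concerns Gibbs
  sources, for which the Hilberg exponent vanishes and $R(V)$ decays
  faster than $1/\log V$. Let $D(\eta)$ be the least mutual information
  between the past and the future given a product event of probability
  at least $\eta$. We prove that
  \begin{align*}
    R(V)\approx \frac{D(1/\log V)}{\log V},
  \end{align*}
  with enough precision to identify the power of $\log V$. Thus an
  optimization over all tokenizers reduces to a problem about a single
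  word boundary.

\item In Section \ref{secFractal}, we solve that problem for sources whose
  memory is one real number. For a two-state hidden Markov source that
  has positive invertible matrices and is not IID, we obtain
  $R(V)=(\log V)^{-1-2/d+o(1)}$, where $d\in(0,1]$ is a fractal dimension
  of the laws of the filters. We give a closed formula for a symmetric
  binary chain observed with sufficiently small noise. We also exhibit
  a family of Ising chains whose exponent is a discontinuous function of
  the interaction range.

\item In Section \ref{secMinimal}, we let the vocabulary depend on the
  text and charge for writing it down symbol by symbol. For a Gibbs
  source with $R(V)=(\log V)^{-\gamma+o(1)}$, the resulting minimal code
  has redundancy $n(\log n)^{-\gamma+o(1)}$. Its expected vocabulary
  length exceeds $n/(\log n)^{O(1)}$ infinitely often, although the
  mutual information of the source is bounded.
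\end{itemize}

The idea of cutting a text where the dependence is weak goes back to
Harris \cite{Harris55}. Our main task is to prove that nothing else does
better, although a parser may choose its cuts by inspecting the whole
text. The proof rests on the observation that exchanging words preserves
the code length but changes the true probability. We combine it with two
standard tools: symmetrization, as in the theory of concentration
functions \cite{Petrov75}, and the change of measure behind Barron's
inequality \cite{Barron85}. Section \ref{secConclusion} lists what
remains open.

\section{Vocabulary entropies}
\label{secEntropies}

This section treats general stationary sources. In Section
\ref{secWeighted}, we define the function $R(V)$. In Section
\ref{secHilberg}, we compare it with block entropy.

\subsection{Weighted vocabularies}
\label{secWeighted}

Let $(X_i)_{i\in\mathbb{Z}}$ be a stationary process over an alphabet
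$\X$ of $m\ge 2$ letters. We write $P(w):=P(X_1^{\abs{w}}=w)$ for a
string $w$, and $P(U):=\sum_{w\in U}P(w)$ for a set of strings of equal
length. Logarithms are binary. Let $H(n)$ be the entropy of $X_1^n$, let
$h$ be the entropy rate, and put
\begin{align}
  E(n)&:=H(n)-nh, &
  \beta_H&:=\hilberg_{n\to\infty}E(n)
  :=\max\Big\{0,\limsup_{n\to\infty}\frac{\log E(n)}{\log n}\Big\}.
\end{align}
The function $E$ is nonnegative, nondecreasing, and concave. Symbols $c$
and $C$ denote positive constants. They and the constants implied by
$O(\cdot)$ and $\asymp$ depend only on the source and on explicitly fixed
parameters, never on the vocabulary.

\begin{definition}[weighted vocabulary]
  A vocabulary is a function $q$ from nonempty strings to $[0,1]$ such
  that $\sum_w q(w)\le 1$. Strings with $q(w)>0$ are called words, and
  their number is the size of $q$. A parsing of a string $x$ is a
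  sequence $t=(t_1,\ldots,t_T)$ of nonempty strings with concatenation
  $x$. We put $q(t):=\prod_i q(t_i)$ and denote by $Q(x)$ the maximum of
  $q(t)$ over all parsings of $x$.
\end{definition}

Parsings of strings of a given length $n$ form a prefix-free set of
sequences. Hence
\begin{align}
  \label{Kraft}
  \sum_{x\in\X^n}Q(x)\le\sum_{t:\,\abs{t_1\cdots t_T}=n}q(t)\le 1.
\end{align}

\begin{definition}[optimal redundancy]
  For a vocabulary $q$ and a real $V\ge m$, we define
  \begin{align*}
    h(q)&:=\inf_{n\ge1}\frac{\mean[-\log Q(X_1^n)]}{n}, &
    R(V)&:=\inf\{h(q)-h: q\text{ has size at most }V\}.
  \end{align*}
\end{definition}

The function $R$ is nonincreasing, and it is nonnegative by
(\ref{Kraft}). Since $Q(xy)\ge Q(x)Q(y)$, the infimum defining $h(q)$
may be restricted to large multiples of any integer. It is a limit if all
letters are words.

Any tokenizer with $V$ tokens followed by any unigram model has loss at
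least $h+R(V)$ per letter. Likewise, a finite vocabulary $S$ of $V$ rules
in the sense of \cite{Debowski22} satisfies $h(S)\ge h+R(V+m)$, whatever
the local encoder.

We will use the condition
\begin{align}
  \label{Energy}
  P(w)=O(\theta^{\abs{w}})\quad\text{for some }\theta<1.
\end{align}
It follows from the finite-energy property \cite{Shields97}, which is
assumed in the theorem about facts and words \cite{Debowski11}. Under
this condition, long words can be discarded.

\begin{lemma}[pruning]
  \label{lemPruning}
  Assume (\ref{Energy}). For each vocabulary $q$ of size at most $V$,
  there is a vocabulary $q'$ of size at most $V+m$ whose words have
  length at most $C\log V$, such that $q'(a)\ge 1/(mV)$ for all $a\in\X$
  and $h(q')\le h(q)+O(1/V)$.
\end{lemma}
\begin{proof}
  Delete the words longer than $C\log V$, multiply the remaining weights
  by $1-1/V$, and add $1/(mV)$ to the weight of each letter. In a parsing
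  of $X_1^n$, spell the deleted words letter by letter. A string $w$
  occurs in $X_1^n$ at most $nP(w)$ times on average. Thus the expected
  cost per letter grows by at most
  \begin{align*}
    \frac{2}{V}+V\log(mV)\max_{j>C\log V}O(j\theta^j),
  \end{align*}
  which is $O(1/V)$ for a large $C$.
\end{proof}

\subsection{Hilberg's law}
\label{secHilberg}

The next theorem shows that, under Hilberg's law, the optimal vocabulary
improves on blocks of equal length by a constant factor at most.

\begin{theorem}
  \label{theoHilberg}
  Assume (\ref{Energy}). There is a constant $C$ such that for all
  sufficiently large integers $\ell$,
  \begin{align}
    \label{HilbergBounds}
    \ell R(m^\ell)&\le E(\ell), &
    \ell R(2^{\ell/C})&\ge E(2\ell)-E(\ell)-\log\ell-1.
  \end{align}
  Consequently,
  \begin{align}
    \label{HilbergIdentity}
    \hilberg_{L\to\infty}\,L\,R(2^L)=\beta_H,
  \end{align}
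  and for each $\beta\in(0,1)$, we have $E(n)\asymp n^\beta$ if and only
  if $R(V)\asymp(\log V)^{\beta-1}$.
\end{theorem}
\emph{Remark:} Ergodicity is not needed. The vocabulary may depend on the
law of the process but not on its realization.
\begin{proof}
  The first inequality follows by taking $q=P$ on $\X^\ell$.

  For the second one, let $q$ have words of length at most $\ell$.
  Normalizing $q$ only lowers $h(q)$, so assume $\sum_w q(w)=1$.
  Concatenate independent words drawn from $q$. Let $Y_j$ be the $j$-th
  block of $\ell$ letters of this text and let
  $O_j\in\{0,\ldots,\ell-1\}$ be the distance from position $j\ell$ back
  to the latest word boundary. The pair $(Y_j,O_j)$ determines the part
  of the current word emitted so far. Hence these pairs form a
  homogeneous Markov chain. Let $W$ be its kernel, set to zero at
  unreachable states, and put
  \begin{align*}
    \bar W(y|y'):=\frac1\ell\sum_{o,o'}W(y,o|y',o').
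  \end{align*}
  Then $\sum_y\bar W(y|y')\le1$. A parsing of $y_1\cdots y_N$, where
  $y_j\in\X^\ell$, determines a path of the chain. Therefore
  $Q(y_1\cdots y_N)\le\prod_{j=2}^N\ell\,\bar W(y_j|y_{j-1})$. The
  conditional source coding inequality now gives
  \begin{align*}
    \mean[-\log Q(X_1^{N\ell})]\ge(N-1)\,[H(2\ell)-H(\ell)-\log\ell].
  \end{align*}
  Thus $\ell\,[h(q)-h]\ge E(2\ell)-E(\ell)-\log\ell$. Lemma
  \ref{lemPruning} yields the second inequality in
  (\ref{HilbergBounds}).

  Let $b>0$. If $E(n)=O(n^b)$, then the first inequality gives
  $R(2^L)=O(L^{b-1})$. Conversely, the latter bound gives
  $E(2\ell)-E(\ell)=O(\ell^b)$, and summing over powers of two gives
  $E(n)=O(n^b)$. This proves (\ref{HilbergIdentity}) and the upper bounds
  in the last claim. If $R(2^L)\ge cL^{\beta-1}$, then $E(n)\ge c'n^\beta$
  by the first inequality. Finally, if $E(n)\asymp n^\beta$, then for a
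  large fixed $j$, concavity gives
  \begin{align*}
    E(2\ell)-E(\ell)\ge\frac{E(j\ell)-E(\ell)}{j-1}\ge c\,\ell^\beta,
  \end{align*}
  and the second inequality bounds $R$ from below.
\end{proof}

\section{Gibbs sources}
\label{secGibbs}

When $E(n)$ is bounded, the lower bound in Theorem \ref{theoHilberg} is
void. In this regime it matters where the text is cut. Section
\ref{secCuts} introduces the relevant quantity and states the main
theorem. Its two halves are proved in Sections \ref{secConstruction} and
\ref{secConverse}.

\subsection{Cut rules}
\label{secCuts}

Let $P_-$ and $P_+$ be the laws of the past $X^-:=X_{-\infty}^0$ and of
the future $X^+:=X_1^\infty$.

\begin{definition}[Gibbs source]
  A stationary process is called a Gibbs source if each letter has
  positive probability and the law of $(X^-,X^+)$ has a density $2^F$
  with respect to $P_-\times P_+$, where $F$ satisfies the following
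  conditions for some $M<\infty$ and $\theta<1$. We have
  $\abs{F}\le M$, and $F(x,y)-F(x',y')=O(\theta^k)$ whenever $x,x'$ share
  the last $k$ letters and $y,y'$ share the first $k$ letters.
\end{definition}

The name refers to Gibbs measures of H\"older potentials \cite{Bowen75}.
For finite strings, put
\begin{align*}
  F(u,v):=\log\frac{P(uv)}{P(u)P(v)}.
\end{align*}
The number $2^{F(u,v)}$ is an average of $2^F$ over a cylinder. Hence
\begin{align}
  \label{Holder}
  \abs{F(u,v)}&\le M, & F(u,v)-F(x,y)&=O(\theta^k)
\end{align}
if $u,x$ share the last $k$ letters and $v,y$ share the first $k$
letters. We write $F_k(x,y):=F(u,v)$ when $u$ and $v$ consist of exactly
these letters.

Conditioning on an event of the past changes the probability of an event
of the future by a factor between $2^{-M}$ and $2^M$, and conversely. In
particular, conditional probabilities of letters stay away from $0$, and
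hence from $1$. After enlarging $\theta$, we may assume
\begin{align}
  \label{Extension}
  c^{\abs{v}}P(u)\le P(uv),\,P(vu)\le\theta^{\abs{v}}P(u).
\end{align}
Thus Gibbs sources satisfy (\ref{Energy}).

\begin{definition}[cut rule and cut profile]
  A cut rule is a pair $(A,B)$ of measurable sets of pasts and of futures
  whose frequency $P(A\times B):=P(X^-\in A,\,X^+\in B)$ is positive.
  Its leak $I(A,B)$ is the mutual information between $X^-$ and $X^+$
  under the conditional law given this event. The cut profile of the
  source is
  \begin{align}
    D(\eta):=\inf\{I(A,B):P(A\times B)\ge\eta\},\qquad 0<\eta\le 1.
  \end{align}
\end{definition}

The profile is nondecreasing and $D(1)\le M$ is the excess entropy. We
can now state the main result.

\begin{theorem}
  \label{theoMain}
  For each Gibbs source and each $K>0$, there is a constant $C$ such that
  for all sufficiently large $V$ and $L:=\log V$,
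  \begin{align}
    \label{MainUpper}
    R(V)&\le\frac{C\log L}{L}\,D\Big(\frac{C\log^2L}{L}\Big)+L^{-K},\\
    \label{MainLower}
    R(V)&\ge\frac{1}{CL\log^5L}\,D\Big(\frac{1}{CL\log^2L}\Big)-L^{-K}.
  \end{align}
\end{theorem}
\emph{Remark:} A vocabulary of size $2^L$ forces a cut once in about $L$
letters. The theorem says that each cut costs about the least leak among
rules of that frequency.

Let $\gamma^-$ and $\gamma^+$ be the lower and the upper limit of
$-\log R(V)/\log\log V$ as $V\to\infty$, possibly infinite. If they
coincide, we call their common value $\gamma$ the vocabulary exponent.

\begin{corollary}
  \label{corExponent}
  For each Gibbs source, we have $\gamma^->1$ and
  \begin{align*}
    \gamma^-&=1+\liminf_{\eta\to0}\frac{\log D(\eta)}{\log\eta}, &
    \gamma^+&=1+\limsup_{\eta\to0}\frac{\log D(\eta)}{\log\eta}.
  \end{align*}
\end{corollary}
\begin{proof}
  Both arguments of $D$ in Theorem \ref{theoMain} are $L^{-1+o(1)}$ and
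  range over all small positive numbers, whereas $K$ is arbitrary. This
  gives the equalities. A rule that fixes $k$ letters on each side has
  frequency at least $c^{2k}$. By Lemma \ref{lemVariance} below, its leak
  is $O(\theta^{2k})$. Hence $\gamma^->1$.
\end{proof}

It is convenient to replace the leak with a variance. For probability
measures $a,b$ and a bounded function $G(x,y)$, define
\begin{align*}
  \sigma^2(G;a,b):=\min_{f,g}\iint[G(x,y)-f(x)-g(y)]^2\,da(x)\,db(y).
\end{align*}
The optimal residual is
$G^\circ:=G-\int G\,da-\int G\,db+\iint G\,da\,db$, which has mean zero in
each variable separately. The quantity $\sigma$ is a seminorm in $G$,
bounded by the supremum norm. If $a'\times b'\le s\,(a\times b)$, then
$\sigma^2(G;a',b')\le s\,\sigma^2(G;a,b)$.

\begin{lemma}
  \label{lemVariance}
  Let $\pi$ be the probability measure proportional to $2^G(a\times b)$.
  Its mutual information satisfies $I(\pi)\asymp\sigma^2(G;a,b)$, with
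  constants depending only on a bound for $\abs{G}$. In particular,
  $I(A,B)\asymp\sigma^2(F;P_A,P_B)$, where $P_A:=P_-(\cdot|A)$ and
  $P_B:=P_+(\cdot|B)$.
\end{lemma}
\begin{proof}
  Let $\nu$ be a probability measure such that $z:=d\pi/d\nu$ has a
  bounded logarithm. The divergence of $\pi$ from $\nu$ is proportional
  to
  \begin{align}
    \label{Quadratic}
    \int(z\ln z-z+1)\,d\nu\asymp\int(\log z)^2\,d\nu\asymp\int(z-1)^2\,d\nu.
  \end{align}
  If $\nu$ is the product of the marginals of $\pi$, then
  $\nu\asymp a\times b$ and $\log z$ has the form $G-f-g$. Hence
  $I(\pi)\ge c\sigma^2$. Conversely, $I(\pi)$ is at most the divergence
  from any product measure. Take $\nu$ proportional to
  $2^{G-G^\circ}(a\times b)$. Then
  $\log z=G^\circ-\log\int2^{G^\circ}d\nu=G^\circ+O(\sigma)$, so
  $I(\pi)=O(\sigma^2)$.
\end{proof}

\subsection{From a cut rule to a vocabulary}
\label{secConstruction}

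We apply a given rule only on a sparse lattice of positions, so that the
contexts of different cuts do not overlap.

\begin{proofof}{inequality (\ref{MainUpper})}
  Put $\delta:=L^{-K-2}$. Choose an integer $k_0\asymp\log L$ such that
  $\theta^{k_0}\le\delta$, and let $k:=2k_0$. Let $\eta:=C_1L^{-1}\log^2L$
  with a constant $C_1$ to be chosen below. Fix a rule $(A,B)$ of
  frequency at least $\eta$.

  \emph{Step 1: A finite rule.} Let $s:=\eta/P(A\times B)\le1$. For
  $u\in\X^{k_0}$, let $[u]$ be the set of pasts ending with $u$. By
  (\ref{Extension}), we can select some left extensions of $u$ to length
  $k$ whose total probability lies between
  $sP_-(A\cap[u])-\delta P(u)$ and $sP_-(A\cap[u])$. Let
  $A'\subset\X^k$ consist of all selected strings. Construct
  $B'\subset\X^k$ from $B$ symmetrically, with $1$ in place of $s$.

  Both $sP_-(A)$ and $P_+(B)$ are at least $\eta\ge2\delta$. Hence the
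  selection loses at most half of either mass, and
  $\eta':=P(A'B')\asymp\eta$. Moreover, the law of the last $k_0$ letters
  given $A'$ is at most twice their law given $A$, and similarly for
  $B'$. By (\ref{Holder}) and the properties of $\sigma$,
  \begin{align*}
    \sigma(F_k;P_{A'},P_{B'})\le2\sigma(F;P_A,P_B)+O(\delta).
  \end{align*}
  Let $\pi(u,v):=P(uv)/\eta'$ on $A'\times B'$, with marginals $\pi_1$
  and $\pi_2$. Lemma \ref{lemVariance} gives
  $I(\pi)=O(I(A,B)+\delta^2)$.

  \emph{Step 2: An infinite vocabulary.} Call a position $i$ divisible by
  $2k$ marked if $X_{i-k+1}^{i+k}\in A'B'$. The text between consecutive
  marks has the form $w=vw_1\cdots w_{j-1}u$, where $j\ge1$, $v\in B'$,
  $u\in A'$, and $w_i\in\X^{2k}\setminus A'B'$. For each such string, put
  $q_0(w):=P(A'wB')/\eta'$. This is the probability that $w$ is the text
  up to the next mark, given a mark at $0$. Thus $q_0$ is a vocabulary.
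  For $u'\in A'$ and $v'\in B'$, estimate (\ref{Holder}) gives
  \begin{align*}
    P(u'wv')=\frac{P(u'v)}{P(v)}\,P(w)\,\frac{P(uv')}{P(u)}\,2^{O(\delta)}.
  \end{align*}
  Summing over $u'$ and $v'$, we obtain
  \begin{align}
    \label{Palm}
    q_0(w)=\eta'\,\frac{\pi_2(v)}{P(v)}\,P(w)\,\frac{\pi_1(u)}{P(u)}\,
    2^{O(\delta)}.
  \end{align}

  Cut $X_1^n$ at the marks in $[k,n-k]$ and let $t=(t_1,\ldots,t_T)$ be
  the pieces between these marks. By (\ref{Holder}), the quantity
  $\log P(t_1\cdots t_T)$ equals $\sum_i\log P(t_i)$ plus a term
  $F(u,v)+O(\delta)$ for each inner cut with context $(u,v)$. Together
  with (\ref{Palm}), this yields
  \begin{align*}
    -\log q_0(t)=-\log P(t_1\cdots t_T)
    +\sum_{\text{marks}}\log\frac{\pi(u,v)}{\pi_1(u)\pi_2(v)}
    +O(n\delta)+O_*(1),
  \end{align*}
  where $O_*(1)$ accounts for the two outermost marks and is bounded
  uniformly in $n$. Since $P(t_1\cdots t_T)\ge P(X_1^n)$, we get
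  \begin{align}
    \label{InfiniteCost}
    \mean[-\log q_0(t)]\le H(n)+\frac{n\eta'}{2k}\,I(\pi)+O(n\delta)+O_*(1).
  \end{align}

  \emph{Step 3: Truncation.} Let $j_0:=\lfloor L/(4k\log m)\rfloor$. Give
  weight $(1-\delta)q_0(w)$ to each word of length at most $2kj_0$ and
  weight $\delta/m$ to each letter. The resulting vocabulary $q$ has size
  at most $2m^{2kj_0}\le2\sqrt V\le V$. We spell the longer pieces and the
  two end pieces letter by letter.

  Given the status of all earlier lattice positions, the next one is
  marked with probability at least $2^{-M}\eta'$. Hence the end pieces
  have expected length bounded uniformly in $n$. Also, a given letter lies
  between marks more than $2kj_0$ apart with probability at most
  $2(1-2^{-M}\eta')^{\lfloor j_0/2\rfloor}$. This is at most $\delta$ if
  $C_1$ is large, since $\eta'j_0\ge cC_1\log L$. By (\ref{InfiniteCost}),
  \begin{align*}
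    h(q)-h\le\frac{\eta'}{2k}\,I(\pi)+O\Big(\delta\log\frac m\delta\Big)
    \le\frac{C\log L}{L}\,I(A,B)+L^{-K}.
  \end{align*}
  It remains to take the infimum over $(A,B)$ and to choose $C\ge C_1$.
\end{proofof}

\subsection{Strong converse}
\label{secConverse}

We prove more than (\ref{MainLower}). The bound below depends only on the
mean word length $\ell$, and it fails with an exponentially small
probability. The latter feature will be needed in Section
\ref{secMinimal}.

\begin{theorem}
  \label{theoConverse}
  For each Gibbs source and each $K>0$, there is a constant $C$ with the
  following property. Let $\ell\ge C$, $n\ge\ell^C$, and
  \begin{align*}
    D_0&:=D\Big(\frac{1}{C\ell\log^2\ell}\Big), &
    \epsilon&:=\frac{D_0}{C\ell\log^5\ell}.
  \end{align*}
  Suppose that $D_0\ge\ell^{-K}$. Then for each vocabulary $q$, finite or
  infinite, the probability that $X_1^n$ has a parsing $t$ into at least
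  $n/\ell$ words such that
  \begin{align}
    \label{Good}
    -\log q(t)\le-\log P(X_1^n)+\epsilon n
  \end{align}
  is at most $2^{-\epsilon n}$.
\end{theorem}

Two lemmas precede the proof. We may assume that $\sum_wq(w)=1$. For an
integer $k$, let $a$ and $b$ be the laws of the last $k$ letters and of
the first $k$ letters in a concatenation of $k$ independent words drawn
from $q$. In a text generated by $q$, the context of a word boundary has
law $a\times b$. Put $\sigma^2:=\sigma^2(F_k;a,b)$.

The first lemma extracts a cut rule from $a$ and $b$. Define
\begin{align*}
  U:=\{uv:\ u,v\in\X^k,\ a(u)b(v)>100\cdot4^M\ell\,P(u)P(v)\}.
\end{align*}

\begin{lemma}[extraction]
  \label{lemExtraction}
  If $\ell\ge2$ and $(a\times b)(U)\le1/2$, then there is a cut rule of
  frequency at least $c/(\ell\log^2\ell)$ whose leak is
  $O(\sigma^2\log^2\ell+\theta^{2k})$.
\end{lemma}
\begin{proof}
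  Let $A_i:=\{u:2^i\le a(u)/P(u)<2^{i+1}\}$ and define $B_j$ analogously
  from $b$. The sets $A_i$ with $i<-3$ have total $a$-mass at most $1/8$,
  and the same holds for $B_j$ and $b$. Hence the products $A_i\times B_j$
  with $i,j\ge-3$ and $2^{i+j}\le100\cdot4^M\ell$ carry mass at least
  $1/4$. There are $O(\log^2\ell)$ such products, so one of them,
  $A\times B$, satisfies $a(A)b(B)\ge c/\log^2\ell$. Its frequency is at
  least
  \begin{align*}
    2^{-M}P(A)P(B)\ge2^{-M-i-j-2}a(A)b(B)\ge\frac{c'}{\ell\log^2\ell}.
  \end{align*}
  For $u\in A$, we have $P(u)/P(A)\le2a(u)/a(A)$, and similarly for $B$.
  Therefore $\sigma^2(F_k;P_A,P_B)=O(\sigma^2\log^2\ell)$. We conclude by
  (\ref{Holder}) and Lemma \ref{lemVariance}.
\end{proof}

For a sequence of words $t=(t_1,\ldots,t_T)$, define its excess cost
\begin{align*}
  \varphi(t):=\log P(t_1\cdots t_T)-\log q(t).
\end{align*}
The second lemma says that no choice of weights can keep this cost near
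zero on long random sequences.

\begin{lemma}[exchange]
  \label{lemExchange}
  Let $t$ consist of $8kJ$ independent words drawn from $q$, where
  $J\theta^k\le1$ and $J\sigma^2\ge1$. Then for $s\ge1$, the probability
  that $\abs{\varphi(t)}\le s$ is $O(s/\sqrt{J\sigma^2})$.
\end{lemma}
\begin{proof}
  Split $t$ into chunks $t^{(1)},\ldots,t^{(4J)}$ of $2k$ words each. Let
  $v_i$ and $u_i$ be the first and the last $k$ letters of the $i$-th
  chunk. All these strings are independent, with $u_i\sim a$ and
  $v_i\sim b$. By (\ref{Holder}),
  \begin{align}
    \label{Additive}
    \varphi(t)=\sum_{i=1}^{4J}\varphi(t^{(i)})
    +\sum_{i=1}^{4J-1}F(u_i,v_{i+1})+O(1).
  \end{align}
  Group the chunks into $J$ consecutive quadruples. Exchanging the two
  middle chunks of the $j$-th quadruple leaves the first sum unchanged.
  It decreases the second sum by an amount $\xi_j$ that depends only on
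  this quadruple. For example,
  \begin{align*}
    \xi_1={}&F(u_1,v_2)+F(u_2,v_3)+F(u_3,v_4)\\
    &-F(u_1,v_3)-F(u_3,v_2)-F(u_2,v_4).
  \end{align*}
  Each argument occurs once with each sign, so $F$ may be replaced with
  the residual $F_k^\circ$. The six terms then become uncorrelated,
  because any two of them share at most one argument. Thus the variables
  $\xi_j$ are IID with $\mean\xi_j^2=6\sigma^2$ and $\abs{\xi_j}\le6M$. By
  Chebyshev's inequality, $\sum_j\xi_j^2\ge3J\sigma^2$ except with
  probability $O(1/(J\sigma^2))$.

  Now perform each exchange independently with probability $1/2$. This
  preserves the law of $t$. Given the original chunks, the new value of
  (\ref{Additive}) is a constant plus $\frac12\sum_j\pm\xi_j+O(1)$, with
  independent fair signs. By the Berry--Esseen theorem \cite{Petrov75},
  the distribution function of this signed sum differs from the normal
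  one of the same variance by
  $O(\max_j\abs{\xi_j}/(\sum_j\xi_j^2)^{1/2})$. Hence the sum falls into a
  given interval of length $O(s)$ with probability
  $O(s/(\sum_j\xi_j^2)^{1/2})$. The claim follows.
\end{proof}

\begin{proofof}{Theorem \ref{theoConverse}}
  Choose an integer $k\asymp\log\ell$ such that $\theta^k\le\ell^{-K-1}$,
  and put $T:=\lceil n/\ell\rceil$. The constant $C$ is chosen last. No
  other constant depends on it.

  Call a parsing of $x\in\X^n$ good if it has at least $T$ words and
  $P(x)\le2^{\epsilon n}q(t)$. Let $\mathcal{E}$ be a set of sequences of
  $T$ words. Since parsings of strings of length $n$ form a prefix-free
  set,
  \begin{align}
    \label{Transfer}
    P(X_1^n\text{ has a good parsing that begins in }\mathcal{E})
    \le2^{\epsilon n}q^T(\mathcal{E}),
  \end{align}
  where $q^T$ is the law of $T$ independent words.

  \emph{Case 1: $(a\times b)(U)>1/2$.} Here the vocabulary expects
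  contexts that are too rare in the text. Under $q^T$, consider the
  boundaries after words number $k,\ldots,T-k$, divided into classes
  modulo $2k$. Within a class, their contexts are independent with law
  $a\times b$. By Hoeffding's inequality, at least $T/4$ of all these
  contexts belong to $U$, except with probability $2k\,e^{-cT/k}$.

  Suppose, on the other hand, that $X_1^n$ contains at least $T/4$
  occurrences of strings from $U$. Then at least $z:=\lceil T/(8k)\rceil$
  of them start in one class of letter positions modulo $2k$. A class
  consists of at most $n/(2k)$ disjoint blocks. Given the preceding
  blocks, each one belongs to $U$ with probability at most
  $2^MP(U)\le1/(100\ell)$. Hence this event has probability at most
  \begin{align*}
    2k\Big(\frac{en}{2kz}\cdot\frac1{100\ell}\Big)^z\le2k\,2^{-z}.
  \end{align*}
  By (\ref{Transfer}), a good parsing exists with probability at most
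  $2k(2^{\epsilon n}e^{-cT/k}+2^{-z})$. Since
  $\epsilon n\le MT/(C\log^5\ell)$, this is at most $2^{-\epsilon n}$ for
  a large $C$.

  \emph{Case 2: $(a\times b)(U)\le1/2$.} For a large $C$, Lemma
  \ref{lemExtraction} gives $D_0=O(\sigma^2\log^2\ell+\theta^{2k})$. Since
  $D_0\ge\ell^{-K}$, it follows that $\sigma^2\ge cD_0/\log^2\ell$. Put
  \begin{align*}
    s&:=4(K+4)\log\ell, &
    J&:=\Big\lceil\frac{C_2\log^4\ell}{D_0}\Big\rceil, &
    N&:=\Big\lfloor\frac{T}{8kJ}\Big\rfloor.
  \end{align*}
  Choose $C_2$ so large that the bound in Lemma \ref{lemExchange} is at
  most $1/4$. For a large $C$, we have $J\le\ell^{K+1}$, so the lemma
  applies. We also have
  \begin{align}
    \label{Windows}
    N&\ge cC\epsilon n, & en/N&\le\ell^{K+3}.
  \end{align}

  Split a good parsing of $x$ into $N$ windows of $8kJ$ words and a last
  window holding the remaining words, if any. Let $x_1,\ldots,x_{N+1}$ be
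  the texts of the windows and $\varphi_1,\ldots,\varphi_{N+1}$ their
  excess costs. Under $q^T$, at least half of the first $N$ windows have
  $\abs{\varphi_i}>s$, except with probability $e^{-N/8}$. By
  (\ref{Transfer}), good parsings violating this property account for
  probability at most $2^{\epsilon n}e^{-N/8}$.

  Any other good parsing satisfies $\sum_i\abs{\varphi_i}\ge sN/2$. At the
  same time, $\abs{\log P(x)-\sum_i\log P(x_i)}\le MN$, whence
  \begin{align*}
    \sum_i\varphi_i\le\epsilon n+MN\le(M+1)N.
  \end{align*}
  So the negative parts $\varphi_i^-:=\max\{0,-\varphi_i\}$ sum to at
  least $sN/4-(M+1)N$. Since
  $P(x_i)2^{\varphi_i^-}\le P(x_i)+Q(x_i)$, we obtain
  \begin{align*}
    P(x)\le2^{-sN/4+(2M+1)N}\prod_{i=1}^{N+1}[P(x_i)+Q(x_i)].
  \end{align*}
  For fixed window lengths, the product sums over $x$ to at most
  $2^{N+1}$ by (\ref{Kraft}). By (\ref{Windows}), there are at most
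  $\binom nN\le\ell^{(K+3)N}$ choices of lengths. Therefore the strings in
  question have total probability at most
  \begin{align*}
    \ell^{-N}\,2^{(2M+2)N+1}\le2^{-N}.
  \end{align*}
  Finally, $2^{\epsilon n}e^{-N/8}+2^{-N}\le2^{-\epsilon n}$ for a large
  $C$, again by (\ref{Windows}).
\end{proofof}

\begin{proofof}{inequality (\ref{MainLower})}
  Let $q$ have size at most $V$ and put $\ell:=C_3L$. At most
  $V^{n/\ell+1}$ strings of length $n$ have a parsing into fewer than
  $n/\ell$ words. Each of them has probability at most $\theta^n$. For a
  large constant $C_3\ge1$, their total probability tends to $0$ as
  $n\to\infty$.

  Take $D_0$ and $\epsilon$ from Theorem \ref{theoConverse}. If
  $D_0\ge\ell^{-K}$, then $\log[P(X_1^n)/Q(X_1^n)]>\epsilon n$ with
  probability tending to $1$. By (\ref{Kraft}), the negative part of this
  logarithm has mean at most $\log e$. Hence $h(q)-h\ge\epsilon$. If
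  $D_0<\ell^{-K}$, then $\epsilon\le L^{-K}$. In both cases,
  $R(V)\ge\epsilon-L^{-K}$. Since $D$ is nondecreasing, this gives
  (\ref{MainLower}) with a larger constant.
\end{proofof}

\section{Fractal exponents}
\label{secFractal}

We now compute vocabulary exponents. Section \ref{secMemory} bounds them
by dimensions of measures when the past acts on the future through
finitely many real numbers. Sections \ref{secHMM} and \ref{secIsing}
present two classes of sources for which the bounds meet.

\subsection{Finite-dimensional memory}
\label{secMemory}

\begin{definition}[$r$-dimensional memory]
  A Gibbs source has $r$-dimensional memory if there are bounded
  measurable maps $f$ and $g$ into $\mathbb{R}^r$ such that $F(x,y)$
  equals either $\ip{f(x)}{g(y)}$ or $\log(1+\ip{f(x)}{g(y)})$, plus
  bounded terms depending on $x$ only or on $y$ only. We denote the laws
  of $f(X^-)$ and $g(X^+)$ by $\mu_-$ and $\mu_+$.
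\end{definition}

\begin{lemma}
  \label{lemCovariance}
  Consider a source with $r$-dimensional memory. Let $S_A$ and $S_B$ be
  the covariance matrices of $f$ under $P_A$ and of $g$ under $P_B$. Then
  \begin{align*}
    c\,(\det S_A\det S_B)^{1/r}\le I(A,B)\le C\tr S_A\tr S_B.
  \end{align*}
\end{lemma}
\begin{proof}
  Terms depending on one variable do not affect $\sigma$. In the first
  case of the definition, Lemma \ref{lemVariance} thus gives
  $I(A,B)\asymp\tr(S_AS_B)$.

  In the second case, put $\Phi(f,g):=1+\ip fg$, which is bounded away
  from $0$ and $\infty$ on the ranges of $f$ and $g$. Let $\bar f$ and
  $\bar g$ be the means under $P_A$ and $P_B$. By Lemma \ref{lemVariance},
  the leak is comparable to the mutual information of the measure
  proportional to $\Phi\cdot(P_A\times P_B)$. The density of this measure
  with respect to the product of its marginals is
  $\Phi(f,g)\Phi(\bar f,\bar g)/[\Phi(f,\bar g)\Phi(\bar f,g)]$. We have
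  \begin{align*}
    \Phi(f,g)\Phi(\bar f,\bar g)-\Phi(f,\bar g)\Phi(\bar f,g)
    =(f-\bar f)^\top W(g-\bar g),
  \end{align*}
  where $W:=\Phi(\bar f,\bar g)\,\mathrm{Id}-\bar g\bar f^\top$. This
  matrix is bounded and $\det W=\Phi(\bar f,\bar g)^{r-1}\asymp1$. By
  (\ref{Quadratic}), $I(A,B)\asymp\tr(W^\top S_AWS_B)$.

  In both cases the upper bound is immediate. The lower bound follows
  from the inequality of arithmetic and geometric means, since a product
  of two positive semidefinite matrices has nonnegative eigenvalues.
\end{proof}

Let $\mu$ be a probability measure on $\mathbb{R}^r$ with bounded support
and let $\omega(\rho)$ be the supremum of its masses on balls of diameter
$\rho$. The $L^\infty$-dimension of $\mu$ is
\begin{align*}
  \dim\mu:=\liminf_{\rho\to0}\frac{\log\omega(\rho)}{\log\rho}.
\end{align*}
We call $\mu$ regular if this lower limit is a limit. Let $\adim\mu$ be
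the supremum of $b\ge0$ such that $\mu(Y)=O(\vol(Y)^{b/r})$ uniformly over
ellipsoids $Y$. We have $\adim\mu\le\dim\mu\le r$, and
$\adim\mu=\dim\mu$ if $r=1$.

\begin{theorem}
  \label{theoDimension}
  For a source with $r$-dimensional memory, let
  $d:=\min_\pm\dim\mu_\pm$ and $d':=\min_\pm\adim\mu_\pm$. With the
  convention $2/0:=\infty$, we have
  \begin{align*}
    1+\frac2r&\le\gamma^-, & 1+\frac2d&\le\gamma^+\le1+\frac2{d'}.
  \end{align*}
  If both measures $\mu_\pm$ are regular and $d=d'>0$, then
  \begin{align}
    \label{FractalLaw}
    R(V)=(\log V)^{-1-2/d+o(1)}.
  \end{align}
\end{theorem}
\begin{proof}
  We apply Corollary \ref{corExponent}. By symmetry, assume
  $d=\dim\mu_-$. Let $A$ be the preimage under $f$ of a ball of diameter
  $\rho$ and let $B$ contain all futures. By Lemma \ref{lemCovariance},
  the leak is $O(\rho^2)$. Hence $D(\omega(\rho)/2)=O(\rho^2)$. We always
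  have $\omega(\rho)\ge c\rho^r$, so $\gamma^-\ge1+2/r$. For each $b>d$,
  we have $\omega(\rho)\ge\rho^b$ for arbitrarily small $\rho$, so
  $\gamma^+\ge1+2/d$. In the regular case this holds for all small
  $\rho$, so $\gamma^-\ge1+2/d$.

  Conversely, let $0<b<d'$ and take any rule $(A,B)$. Since hyperplanes
  are $\mu_\pm$-null, the matrices $S_A$ and $S_B$ are invertible. By
  Markov's inequality, $(f-\bar f)^\top S_A^{-1}(f-\bar f)\le2r$ holds
  with $P_A$-probability at least $1/2$. This ellipsoid has volume
  $O(\sqrt{\det S_A})$. Thus $P_-(A)=O((\det S_A)^{b/(2r)})$, and
  similarly for $B$. Lemma \ref{lemCovariance} yields
  $P(A\times B)=O(I(A,B)^{b/2})$. Hence $D(\eta)\ge c\eta^{2/b}$ and
  $\gamma^+\le1+2/b$.
\end{proof}

To check regularity, we use a submultiplicativity argument of the kind
given by Peres and Solomyak \cite{PeresSolomyak00} for self-conformal
measures. We state it for pasts. The version for futures is symmetric.

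\begin{lemma}
  \label{lemRegular}
  Consider a Gibbs source and a bounded measurable real function $f$ of
  the past that is not almost surely constant. Suppose that
  \begin{align}
    \label{Conformal}
    \abs{f(xu)-f(x'u)}\asymp\Delta(u)\abs{f(x)-f(x')}
  \end{align}
  uniformly in pasts $x,x'$ and strings $u$. Here $\Delta$ equals $1$ on
  the empty string, $\Delta(au)\ge c\Delta(u)$ for all letters $a$, and
  $\Delta(u)\to0$ uniformly as $\abs u\to\infty$. Then the law of
  $f(X^-)$ is regular and has a positive dimension.
\end{lemma}
\begin{proof}
  Let $\rho,\rho'<1$ and fix an interval $Y$ of length $\rho\rho'$.
  Classify the pasts by their shortest suffix $u$ with
  $\Delta(u)\le\rho$. Then $\Delta(u)\asymp\rho$, and $f$ varies by
  $O(\rho)$ on each class. Hence the classes that meet $f^{-1}(Y)$ have
  total probability $O(\omega(\rho))$. For each class, $f$ varies by
  $O(\rho')$ on the set $\{x:f(xu)\in Y\}$. Conditioning on $u$ changes
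  the law of $x$ by a factor of at most $2^M$. Therefore
  \begin{align*}
    \omega(\rho\rho')\le C\omega(\rho)\omega(\rho').
  \end{align*}
  Fekete's lemma applied to $\log[C\omega(2^{-j})]$ and the monotonicity
  of $\omega$ give regularity. They also give a positive dimension
  provided that $\omega(\rho)\to0$, which holds if the law has no atoms.

  Suppose that $z$ is an atom. By martingale convergence, there are
  suffixes $u$ such that $f=z$ has conditional probability arbitrarily
  close to $1$ given $u$. Then the sets $\{x:f(xu)=z\}$ have
  $P_-$-measure arbitrarily close to $1$. By (\ref{Conformal}), $f$ is
  constant on each of them. Hence $f$ is almost surely constant, a
  contradiction.
\end{proof}

\subsection{Hidden Markov sources}
\label{secHMM}

A hidden Markov source with $r+1\ge2$ states is given by nonnegative
square matrices $Z_a$, $a\in\X$, whose sum is stochastic with a stationary
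row vector $\varpi$. For a string $u=a_1\cdots a_n$, we have
$P(u)=\varpi Z_u\mathbf{1}$, where $Z_u:=Z_{a_1}\cdots Z_{a_n}$. We call
the source positive if all entries of all $Z_a$ are positive. Let
$\phi(x)$ and $\psi(y)$ be the conditional laws of the hidden state at
time $0$ given the past $x$ and given the future $y$. The laws of
$\phi(X^-)$ and $\psi(X^+)$ are the forward and the backward Blackwell
measure \cite{Blackwell57}.

\begin{theorem}
  \label{theoHMM}
  A positive hidden Markov source with $r+1$ states is a Gibbs source
  with $r$-dimensional memory, so $R(V)\le(\log V)^{-1-2/r+o(1)}$. If
  there are two states, all matrices $Z_a$ are invertible, and the source
  is not IID, then
  \begin{align*}
    R(V)=(\log V)^{-1-2/d+o(1)},
  \end{align*}
  where $d\in(0,1]$ is the smaller of the $L^\infty$-dimensions of the
  two Blackwell measures.
\end{theorem}
\begin{proof}
  The past and the future are independent given the state at time $0$.
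  Hence
  \begin{align*}
    2^{F(x,y)}=\sum_i\frac{\phi_i(x)\psi_i(y)}{\varpi_i}
    =1+\sum_i\frac{(\phi_i(x)-\varpi_i)(\psi_i(y)-\varpi_i)}{\varpi_i}.
  \end{align*}
  The last sum is an inner product on the $r$-dimensional space of vectors
  whose entries sum to zero. The vector $\phi(x)$ is the limit of
  $\varpi Z_u/P(u)$ over suffixes $u$ of $x$. The vector
  $(\psi_i(y)/\varpi_i)_i$ is the limit of $Z_v\mathbf{1}/P(v)$ over
  prefixes $v$ of $y$. Positive matrices strictly contract the Hilbert
  projective metric \cite{Birkhoff57}. So both limits are approached at a
  uniform exponential rate, and their entries stay away from $0$. This
  proves the first claim.

  For two states, we may take $f=\phi_1-\varpi_1$ and $g$ proportional to
  $\psi_1-\varpi_1$. Both have mean zero. If either were almost surely
  constant, the past and the future would be independent and the source
  would be IID. Since $\phi(xu)=\phi(x)Z_u/(\phi(x)Z_u\mathbf{1})$, taking
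  determinants gives
  \begin{align*}
    f(xu)-f(x'u)=\frac{\det Z_u}
    {(\phi(x)Z_u\mathbf{1})(\phi(x')Z_u\mathbf{1})}\,[f(x)-f(x')].
  \end{align*}
  Thus (\ref{Conformal}) holds with
  \begin{align}
    \label{DeltaHMM}
    \Delta(u):=\frac{\abs{\det Z_u}}{P(u)^2}.
  \end{align}
  Invertibility gives $\Delta(au)\ge c\Delta(u)$, and contraction gives
  $\Delta(u)\to0$. The same computation with column vectors applies to
  $g$. We conclude by Lemma \ref{lemRegular} and Theorem
  \ref{theoDimension}.
\end{proof}

For the standard example, the exponent has a closed form.

\begin{theorem}
  \label{theoBinary}
  Let a stationary symmetric binary Markov chain with switching
  probability $p$ be observed through a binary symmetric channel with
  error probability $\alpha$, where $0<\alpha<p<1/2$. Then the vocabulary
  exponent of the output is
  \begin{align*}
    \gamma=\frac{2\log z_2}{\log z_1}-1,
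  \end{align*}
  where $z_1>z_2>0$ are the roots of
  $z^2-(1-p)z+(1-2p)\alpha(1-\alpha)$.
\end{theorem}
\emph{Remark:} For $p=0.4$ and $\alpha=0.3$, we get $\gamma\approx6.67$.
Blocks of equal length attain only the exponent $1$.
\begin{proof}
  Let $\Pi$ be the transition matrix. Then $Z_a=\Pi N_a$, where
  $N_0:=\mathrm{diag}(1-\alpha,\alpha)$ and
  $N_1:=\mathrm{diag}(\alpha,1-\alpha)$. Adjacent letters are correlated,
  so Theorem \ref{theoHMM} applies. By reversibility, $\psi(X^+)$ has the
  law of $\phi(X^-)\Pi$. Hence both Blackwell measures have the same
  dimension.

  The matrices $Z_a$ are simultaneously similar to the symmetric matrices
  $\Pi^{1/2}N_a\Pi^{1/2}$, whose eigenvalues are $z_1$ and $z_2$. For
  $\abs u=n$, we thus have $P(u)=O(z_1^n)$ and $\det Z_u=(z_1z_2)^n$. By
  (\ref{DeltaHMM}), $\Delta(u)\ge c(z_2/z_1)^n$. Consequently,
  \begin{align*}
    P(u)&=O(\Delta(u)^{b}), & b&:=\frac{\log z_1}{\log(z_2/z_1)}.
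  \end{align*}
  For $u=0^n$, we have $P(u)\asymp z_1^n$ and
  $\Delta(u)\asymp(z_2/z_1)^n$. Hence $d\le b$.

  After a letter $a$ is observed, the posterior odds of the state $a$ are
  at least $p(1-\alpha)/[(1-p)\alpha]>1$. Therefore
  $\abs{f(x0)-f(x'1)}\ge c$. By (\ref{Conformal}), the values of $f$ at
  two pasts with longest common suffix $u$ differ by at least
  $c\Delta(u)$. Consider an interval of length $\rho$ and positive mass,
  and let $u$ be the longest suffix common to all pasts in its preimage.
  Then $\Delta(u)=O(\rho)$, so the mass is at most $P(u)=O(\rho^b)$. Thus
  $d=b$, and $1+2/b$ is the stated number.
\end{proof}

\subsection{Bernoulli convolutions}
\label{secIsing}

In Theorem \ref{theoBinary}, it is optimal to cut after a fixed string,
which plays the role of a space. Our second example shows that better
rules may exist.

Let $\X=\{-1,1\}$, $0<\lambda<1$, and $\kappa\in\mathbb{R}$. The
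Kac--Baker chain \cite{Baker61} is the Gibbs measure with formal weight
$\exp(\kappa\sum_{i<j}\lambda^{j-i}x_ix_j)$. We use the standard fact that
a one-dimensional interaction has a unique Gibbs measure if the total
strength of bonds across a point is uniformly bounded \cite[Section
8.3]{Georgii11}. Put
\begin{align*}
  f(x)&:=\sum_{i\ge0}\lambda^ix_{-i}, &
  g(y)&:=\sum_{i\ge0}\lambda^iy_{i+1},
\end{align*}
and let $d(\lambda,\kappa)$ be the $L^\infty$-dimension of the law of
$f(X^-)$. For $\kappa=0$, this law is the Bernoulli convolution with
parameter $\lambda$.

\begin{theorem}
  \label{theoIsing}
  For $\kappa\neq0$, the source formed by $r$ independent Kac--Baker
  chains read in parallel has vocabulary exponent
  \begin{align*}
    \gamma=1+\frac{2}{r\,d(\lambda,\kappa)}<\infty.
  \end{align*}
  Moreover, $d(\lambda,\kappa)=d(\lambda,0)+O(\abs\kappa)$ as
  $\kappa\to0$, locally uniformly in $\lambda$.
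\end{theorem}
\begin{proof}
  Let $r=1$. The bonds across the origin contribute the factor
  $\exp(\kappa\lambda f(x)g(y))$. Dividing the law of the chain by this
  factor and normalizing gives a Gibbs measure for the interaction with
  these bonds removed. By uniqueness, it is a product of measures on the
  two half-lines. Hence $F(x,y)$ equals $\kappa\lambda f(x)g(y)\log e$
  plus a Lipschitz function of $f(x)$ and a Lipschitz function of $g(y)$.
  So the chain is a Gibbs source with one-dimensional memory. By
  reflection, $f(X^-)$ and $g(X^+)$ have the same law $\mu$. Lemma
  \ref{lemRegular} applies with $\Delta(u)=\lambda^{\abs u}$.

  For $r$ chains, the functions $F$ add up. The memory is
  $r$-dimensional and, up to scaling, $\mu_\pm$ equal the product measure
  $\mu^r$. This measure is regular and has dimension $r\dim\mu$. Each
  ellipsoid $Y$ is a shifted image of the unit ball under a lower
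  triangular matrix, with a positive diagonal $\rho_1,\ldots,\rho_r$.
  Given the preceding coordinates, the $i$-th coordinate of a point of $Y$
  lies in an interval of length $2\rho_i$. Thus
  $\mu^r(Y)\le\prod_i\omega(2\rho_i)=O(\vol(Y)^b)$ for each $b<\dim\mu$.
  Hence $\adim\mu^r=r\dim\mu$, and (\ref{FractalLaw}) gives the first
  claim.

  The conditional probability of a spin given all other spins is
  $2^{-1+O(\abs\kappa)}$. Hence $P(u)=2^{-k+O(\abs\kappa k)}$ for
  $\abs u=k$. The last $k$ letters determine $f$ up to $O(\lambda^k)$. So
  $\omega(\lambda^k)$ differs from its value at $\kappa=0$ by a factor
  $2^{O(\abs\kappa k)+O(1)}$, which proves the second claim.
\end{proof}

Shmerkin \cite{Shmerkin19} proved that $d(\lambda,0)=1$ for all
$\lambda\in(1/2,1)$ outside a set of Hausdorff dimension zero. For
$\lambda=(\sqrt5-1)/2$, it is known that
$d(\lambda,0)=1/\log(1/\lambda)-1/2\approx0.9404$ \cite{Hu97,LauNgai98}.
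Thus, as $\kappa\to0$, the vocabulary exponent of a single chain tends to
$3$ for almost every $\lambda\in(1/2,1)$, but to about $3.127$ at the
golden mean. In particular, for each sufficiently small $\kappa\ne0$, the
exponent is discontinuous in $\lambda$.

A rule given by a fixed separator of $k$ letters has frequency
$2^{-k+O(\abs\kappa k)}$ and leak of order $\lambda^{2k}$. Such rules yield
only the exponent $1+2\log(1/\lambda)+O(\abs\kappa)$, which is below $3$
for $\lambda>1/2$ and small $\kappa$. The optimal rules pool many
different suffixes that lead to nearly the same prediction.

\section{Minimal codes}
\label{secMinimal}

So far the vocabulary was fitted to a known source at no cost. We now
return to grammar-based coding, where it is chosen for the given text and
has to be transmitted. We take the minimal flat code of \cite{Debowski22}
and let the code lengths of pointers be chosen together with the grammar.

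Consider vocabularies given by finite lists of distinct words with
positive integer counts, where $q$ is proportional to the counts. We write
such a list using $m+4$ symbols: the letters, two binary digits for the
counts, a comma, and an end mark. Each symbol takes $c_1$ bits, where
$c_1>\log(m+4)$ is a fixed integer. Let $\norm q$ be the resulting length.
With $\tau:=c_1^{-1}\log(m+4)<1$, the Kraft inequality reads
\begin{align}
  \label{Slack}
  \sum_q2^{-\tau\norm q}\le1.
\end{align}

\begin{definition}[minimal weighted code]
  The minimal code length of a string $x$ is
  \begin{align*}
    \norm{\Gamma(x)}:=\min_q\,[\,\norm q-\log Q(x)\,].
  \end{align*}
  We denote a minimizing list by $\Sigma(x)$.
\end{definition}

Arithmetic coding realizes this length up to $O(\log\abs x)$ bits. The
code does not depend on the source.

\begin{theorem}
  \label{theoMinimal}
  For a Gibbs source that has a finite vocabulary exponent $\gamma$,
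  \begin{align}
    \label{MinimalRedundancy}
    \mean\norm{\Gamma(X_1^n)}-nh=n(\log n)^{-\gamma+o(1)}.
  \end{align}
  Moreover, $\mean\norm{\Sigma(X_1^n)}\le n(\log n)^{-\gamma+o(1)}$, and
  for each $\delta>0$, we have
  $\mean\norm{\Sigma(X_1^n)}\ge n(\log n)^{-\gamma-1-\delta}$ for
  infinitely many $n$.
\end{theorem}
\emph{Remark:} For the two-state sources of Theorem \ref{theoHMM}, we have
$\gamma\ge3$. The redundancy is then well below the general bound
$O(n\log\log n/\log n)$ for the grammar-based codes of
\cite{KiefferYang00}. Still, the vocabulary has Hilberg exponent $1$,
whereas $\beta_H=0$.
\begin{proof}
  \emph{Upper bound.} Let $V:=\sqrt n$. Lemma \ref{lemPruning} gives a
  vocabulary $q$ of size at most $V+m$, with words of length $O(\log n)$
  and letters of cost $O(\log n)$, such that $h(q)\le h+R(V)+O(1/V)$.
  Take an optimal parsing of $X_1^{jn}$ and spell out the words that
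  straddle multiples of $n$. Letting $j\to\infty$ shows that
  \begin{align*}
    \mean[-\log Q(X_1^n)]\le nh(q)+O(\log^2n).
  \end{align*}
  Passing to the counts $\lceil n^2q(w)\rceil$ adds $O(1)$ to this cost,
  and the list takes $O(\sqrt n\log n)$ bits. Hence the redundancy is at
  most $nR(\sqrt n)+O(\sqrt n\log n)$.

  \emph{Lower bound.} Apply Theorem \ref{theoConverse} with $K:=\gamma$
  and $\ell:=C_4\log n$. By Corollary \ref{corExponent}, its hypotheses
  hold for large $n$ and $\epsilon=(\log n)^{-\gamma+o(1)}$. Suppose that
  $x=X_1^n$ satisfies
  \begin{align}
    \label{TooShort}
    \norm{\Gamma(x)}\le-\log P(x)+(1-\tau)\epsilon n/4.
  \end{align}
  By (\ref{Kraft}), (\ref{Slack}), and Markov's inequality, with
  probability at least $1-1/n$ all lists $q$ satisfy
  $\tau\norm q-\log Q(x)\ge-\log P(x)-\log n$. Together with
  (\ref{TooShort}), this gives $\norm{\Sigma(x)}\le\epsilon n/2$.

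  There are at most $2^{\epsilon n/2}$ lists that short, and each has at
  most $n$ words. The strings that can be parsed into fewer than $n/\ell$
  words from one of these lists have total probability at most
  $2^{\epsilon n/2}n^{n/\ell+1}\theta^n$. This tends to $0$ if $C_4$ is
  large. For the remaining strings, the optimal parsing has at least
  $n/\ell$ words and satisfies (\ref{Good}). By Theorem
  \ref{theoConverse} and the union bound, their probability is at most
  $2^{-\epsilon n/2}$. Hence (\ref{TooShort}) has probability $o(1)$.
  Since $\sum_{x\in\X^n}2^{-\norm{\Gamma(x)}}\le1$, the negative part of
  $\norm{\Gamma(X_1^n)}+\log P(X_1^n)$ has mean at most $\log e$. As
  $H(n)\ge nh$, we obtain (\ref{MinimalRedundancy}).

  \emph{Vocabulary.} By (\ref{Slack}) and the source coding inequality,
  \begin{align*}
    \mean\norm{\Gamma(X_1^n)}-(1-\tau)\mean\norm{\Sigma(X_1^n)}\ge nh,
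  \end{align*}
  which gives the upper bound. For the lower bound, we adapt the splitting
  argument of \cite{Debowski11,Debowski22}. Let $\abs u=\abs v=n$ and let
  $\Sigma(uv)$ have $V$ words. Cut the optimal parsing of $uv$ in the
  middle. To encode either half, multiply all counts by $n$ and add one to
  the count of its fragment of the broken word, if there is one. This
  raises the total cost of the unbroken words by $O(1)$. The new list and
  the pointer to the fragment take $O(\norm{\Sigma(uv)}+V\log n)$ bits.
  Only $O(\sqrt n)$ strings are shorter than $\frac12\log_mn$, so
  $V\log n=O(\norm{\Sigma(uv)}+\sqrt n\log n)$. Thus
  \begin{align*}
    \norm{\Gamma(u)}+\norm{\Gamma(v)}-\norm{\Gamma(uv)}
    \le C(\norm{\Sigma(uv)}+\sqrt n\log n).
  \end{align*}
  Put $e_n:=\mean\norm{\Gamma(X_1^n)}/n-h$, which tends to $0$. If
  $\mean\norm{\Sigma(X_1^n)}\le n(\log n)^{-\gamma-1-\delta}$ held for all
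  large $n$, we would have
  $e_{2^j}-e_{2^{j+1}}\le Cj^{-\gamma-1-\delta}$. Summation would give
  $e_{2^j}=O(j^{-\gamma-\delta})$, contrary to
  (\ref{MinimalRedundancy}).
\end{proof}

\section{Conclusion}
\label{secConclusion}

We asked what the size of an optimal vocabulary measures. The natural
variable turns out to be $\log V$, and the answer has two parts. For
sources with exponentially decaying string probabilities, a power law for
$R(V)$ with an exponent in $(0,1)$ is equivalent to Hilberg's law. For
Gibbs sources, the decay has an exponent above $1$. It measures how much
of the dependence between the past and the future can be removed by
waiting for a good place to cut. In our examples this is a matter of
fractal dimension, which the amount of mutual information does not reveal.

Several questions remain open. For positive hidden Markov sources with
more than two states, Theorem \ref{theoMain} applies, but we do not know
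whether $\gamma^-=\gamma^+$, nor when the bounds of Theorem
\ref{theoDimension} meet. The powers of $\log\log V$ in Theorem
\ref{theoMain} are probably not optimal. That theorem does not resolve
rates faster than every power of $1/\log V$, which occur for Markov
chains, and it does not cover bounded memory that fades only polynomially.
Finally, our converse concerns codes that use one parsing and encode words
without context. Summing over parsings or conditioning on previous words
leads to different problems.

\begin{thebibliography}{99}

\bibitem{Baker61} G.~A. Baker, Jr., ``One-dimensional order-disorder model
  which approaches a second-order phase transition,'' \emph{Phys. Rev.},
  vol.~122, 1961.

\bibitem{Barron85} A.~R. Barron, \emph{Logically Smooth Density
  Estimation}. Ph.D. thesis, Stanford University, 1985.

\bibitem{Birkhoff57} G.~Birkhoff, ``Extensions of Jentzsch's theorem,''
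  \emph{Trans. Amer. Math. Soc.}, vol.~85, 1957.

\bibitem{Blackwell57} D.~Blackwell, ``The entropy of functions of
  finite-state Markov chains,'' in \emph{Trans. First Prague Conf. on
  Information Theory, Statistical Decision Functions, Random Processes},
  1957.

\bibitem{Bowen75} R.~Bowen, \emph{Equilibrium States and the Ergodic
  Theory of Anosov Diffeomorphisms}. Springer, 1975.

\bibitem{Brent99} M.~R. Brent, ``An efficient, probabilistically sound
  algorithm for segmentation and word discovery,'' \emph{Mach. Learn.},
  vol.~34, 1999.

\bibitem{Bugeaud08} Y.~Bugeaud, M.~Drmota, and W.~Szpankowski, ``On the
  construction of (explicit) Khodak's code and its analysis,'' \emph{IEEE
  Trans. Inform. Theory}, vol.~54, 2008.

\bibitem{CrutchfieldFeldman03} J.~P. Crutchfield and D.~P. Feldman,
  ``Regularities unseen, randomness observed: Levels of entropy
  convergence,'' \emph{Chaos}, vol.~13, 2003.

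\bibitem{DeMarcken96} C.~G. de~Marcken, \emph{Unsupervised Language
  Acquisition}. Ph.D. thesis, MIT, 1996.

\bibitem{Debowski11} {\L}.~D\k{e}bowski, ``On the vocabulary of
  grammar-based codes and the logical consistency of texts,'' \emph{IEEE
  Trans. Inform. Theory}, vol.~57, 2011.

\bibitem{Debowski22} {\L}.~D\k{e}bowski, ``Local grammar-based coding
  revisited,'' arXiv:2209.13636.

\bibitem{Georgii11} H.-O. Georgii, \emph{Gibbs Measures and Phase
  Transitions}, 2nd~ed. De Gruyter, 2011.

\bibitem{Harris55} Z.~S. Harris, ``From phoneme to morpheme,''
  \emph{Language}, vol.~31, 1955.

\bibitem{Hilberg90} W.~Hilberg, ``Der bekannte Grenzwert der
  redundanzfreien Information in Texten -- eine Fehlinterpretation der
  Shannonschen Experimente?'' \emph{Frequenz}, vol.~44, 1990.

\bibitem{Hu97} T.-Y. Hu, ``The local dimensions of the Bernoulli
  convolution associated with the golden number,'' \emph{Trans. Amer.
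  Math. Soc.}, vol.~349, 1997.

\bibitem{KiefferYang00} J.~C. Kieffer and E.-H. Yang, ``Grammar-based
  codes: A new class of universal lossless source codes,'' \emph{IEEE
  Trans. Inform. Theory}, vol.~46, 2000.

\bibitem{Kudo18} T.~Kudo, ``Subword regularization: Improving neural
  network translation models with multiple subword candidates,'' in
  \emph{Proc. ACL}, 2018.

\bibitem{LauNgai98} K.-S. Lau and S.-M. Ngai, ``$L^q$-spectrum of the
  Bernoulli convolution associated with the golden ratio,'' \emph{Studia
  Math.}, vol.~131, 1998.

\bibitem{PeresSolomyak00} Y.~Peres and B.~Solomyak, ``Existence of $L^q$
  dimensions and entropy dimension for self-conformal measures,''
  \emph{Indiana Univ. Math. J.}, vol.~49, 2000.

\bibitem{Petrov75} V.~V. Petrov, \emph{Sums of Independent Random
  Variables}. Springer, 1975.

\bibitem{Rajaraman24} N.~Rajaraman, J.~Jiao, and K.~Ramchandran, ``Toward
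  a theory of tokenization in LLMs,'' arXiv:2404.08335, 2024.

\bibitem{SavariGallager97} S.~A. Savari and R.~G. Gallager, ``Generalized
  Tunstall codes for sources with memory,'' \emph{IEEE Trans. Inform.
  Theory}, vol.~43, 1997.

\bibitem{Sennrich16} R.~Sennrich, B.~Haddow, and A.~Birch, ``Neural
  machine translation of rare words with subword units,'' in \emph{Proc.
  ACL}, 2016.

\bibitem{Shields97} P.~C. Shields, ``String matching bounds via coding,''
  \emph{Ann. Probab.}, vol.~25, 1997.

\bibitem{Shmerkin19} P.~Shmerkin, ``On Furstenberg's intersection
  conjecture, self-similar measures, and the $L^q$ norms of
  convolutions,'' \emph{Ann. of Math.}, vol.~189, 2019.

\end{thebibliography}

\end{document}
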